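# What Can Slope Adaptation Achieve? Exact Rates for the Direction–Magnitude Trade-off in Private Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sigmoid clipping (AdaSig) adjusts a saturation slope during differentially private training, trading the direction of the clipped gradient against its magnitude. We determine the best worst-case accuracy that any slope rule can reach on smooth convex objectives with symmetric gradient noise. Let $\eta\asymp\sqrt{d\log(1/\delta)}/(N\epsilon)$. Under bounded variance, the optimal excess loss is $\Theta(\eta^{4/5})$ for the sigmoid and $\Theta(\eta^{2/3})$ for automatic clipping. In general the exponent is $2j/(2j+1)$, where $j$ is the smaller of the number of noise moments and the order to which the clipping function is linear at zero. The lower bound holds on a single instance for all adaptive slopes and stable learning rates, even if they are chosen with non-private access to the data. It can be bypassed in two ways. Using the slope derivative that AdaSig already releases in the model update gives $\eta^{8/9}$ under four moments. Adapting the center of clipping gives $\eta$ without a moment bound.

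## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) [2] clips each sample gradient and adds Gaussian noise to the sum. Moradi Kalarde, Bereyhi, Liang, and Dong [1] map a gradient of norm $x$ to one of norm $\tanh(\alpha x/2)$. A small slope $\alpha$ nearly preserves the direction of the sum but leaves little signal relative to the noise. A large slope does the reverse. Their algorithm therefore releases a noisy derivative of the sum with respect to $\alpha$ and uses it to adjust the slope.

Their convergence proof keeps the slope within a constant factor of its initial value [1, Lemma E.9], and their bound is optimized by a slope that does not depend on the privacy level. This leaves a basic question: *if the slope were adapted perfectly, how accurate would the trained model be?*

We answer this question for convex objectives. Our contributions are as follows.

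- We prove a lower bound for every rule that adapts the slope and a stable learning rate. For heavy-tailed noise, it also covers rules that redesign the whole concave clipping function in each iteration.
- We match it with a slope that vanishes as a power of $\eta$. For the sigmoid, $\alpha\asymp\eta^{1/5}$ is optimal, and the slope prescribed in [1] is polynomially suboptimal.
- We give two modifications that outperform every sigmoid slope rule at the same privacy level.

## 2 Related Work

**Symmetric noise.** Chen et al. [5] showed that clipped DP-SGD finds stationary points under symmetric noise. Similar guarantees hold for automatic clipping (Auto-S) [3] and AdaSig [1]. They bound the squared gradient norm by $O(\eta)$, which gives excess loss $O(\eta^{1/2})$ if the iterates stay bounded. Non-private analyses cover strongly convex [6] and non-convex [7] objectives, and convex objectives when medians of gradients are used [8].

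**Clipping bias.** Without symmetry, clipping has an unavoidable bias [10]. For convex sample losses with $p$ bounded gradient moments, the optimal privacy term in the excess loss is $\eta^{1-1/p}$, up to logarithms [9]. Our exponent under symmetry is $1-1/(2p+1)$. Our lower bound includes adaptive thresholds such as those of [4]. We know of no earlier tight lower bound for arbitrary adaptive clipping rules.

**Techniques.** Our upper bounds treat clipping as a relative gradient error, a standard model [11]. The hard instance converts noise into drift, as a Brownian ratchet does [16]. The derivative correction is a form of Richardson extrapolation. Iterated re-centering appears in [12, 13], and symmetry is used for unbiased private estimation in [14].

## 3 Preliminaries

Let $L\triangleq\frac1N\sum_{i=1}^N\ell_i$ on $\mathbb R^d$. The sample losses are locally Lipschitz, with a fixed generalized gradient at any kink. As in [1], they need not be convex or smooth individually.

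A *clipping function* is a continuous, concave, non-decreasing $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=0$. We write $\psi'$ for its right derivative and $\mathrm{clip}_\psi(\mathbf v)\triangleq\psi(\|\mathbf v\|)\mathbf v/\|\mathbf v\|$. The iteration is

$$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\frac{\lambda_t}{B}\Big(\sum_{i\in\mathcal B_t}\mathrm{clip}_{\psi_t}(\nabla\ell_i(\boldsymbol\theta_t))+\mathbf n_t\Big),\qquad 0\le t<T. \tag{1}$$

Here $\mathcal B_t$ is a Poisson sample of expected size $B\ge1$, and $\mathbf n_t\sim\mathcal N(0,\sigma^2\mathbf I)$. We use the calibration of [1, 2], namely $\sigma^2=\nu^2B^2T\log(1/\delta)/(N\epsilon)^2$ for a constant $\nu$. Thus

$$\eta\triangleq\frac{\nu\sqrt{d\log(1/\delta)}}{N\epsilon},\qquad \frac{d\sigma^2}{B^2}=T\eta^2. \tag{2}$$

The output is $\hat{\boldsymbol\theta}=\sum_{t=0}^T\pi_t\boldsymbol\theta_t$, with deterministic weights $\pi_t\ge0$ that sum to one. This includes the last iterate and the usual averages. The excess loss is $\mathcal E\triangleq\mathbb EL(\hat{\boldsymbol\theta})-\min L$.

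**Definition 3.1 (Policy).** A *policy* chooses a clipping function $\psi_t$ and an integrable learning rate $\lambda_t>0$ before $\mathcal B_t$ and $\mathbf n_t$ are drawn, subject to $\lambda_t\psi_t(1)\le1$. Its choices may depend on the past and on the entire dataset, at no privacy cost. A *$\varphi$-policy* always uses $\psi_t(x)=\varphi(\alpha_tx)$ for some slope $\alpha_t>0$.

The constraint is the usual stability condition for a 1-smooth objective: a gradient of unit norm produces a step of length at most one.

**Definition 3.2 (Order).** A clipping function $\varphi$ with $0<\varphi'(0)<\infty$ has *order* $k\in[1,\infty)$ if $(\varphi'(0)-\varphi'(x))/x^k$ has a positive finite limit as $x\downarrow0$. It has order $\infty$ if it is linear near zero.

## 4 Convergence Analysis

We use the assumptions of [1, Section 7] with unit constants and add convexity. The case $p=2$ is the setting of [1, Corollary 7.7].

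**Assumption 4.1.** $L$ is convex and 1-smooth, $\|\nabla L\|\le1$, and some minimizer $\boldsymbol\theta^*$ satisfies $\|\boldsymbol\theta_0-\boldsymbol\theta^*\|\le1$.

**Assumption 4.2.** For every $\boldsymbol\theta$ and a uniform index $I$, the noise $\Delta\triangleq\nabla\ell_I(\boldsymbol\theta)-\nabla L(\boldsymbol\theta)$ has the same law as $-\Delta$. Moreover, $\mathbb E\|\Delta\|^p\le1$ for a given $p\in(1,\infty]$, where $p=\infty$ means $\|\Delta\|\le1$.

Throughout, $\eta$ is below a sufficiently small constant. Constants may depend on $\varphi$, $p$, and other constants named in a statement, but never on $d,N,T,B$, or $\eta$. Exponents at $\infty$ are read as limits.

**Theorem 4.3 (Upper bound).** *Let Assumptions 4.1 and 4.2 hold, let $\varphi$ have order $k$, and put $j\triangleq\min\{k,p\}$. Take $T\ge\eta^{-2}$, $\lambda_t=1/(T\eta)$, and any $\varphi$-policy with*

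$$c_1\eta^{1/(2j+1)}\le\alpha_t\le c_2\eta^{1/(2j+1)}$$

*for constants $0<c_1\le c_2$. If $j=\infty$, require $\varphi$ to be linear on $[0,4c_2]$. Then the average of $\boldsymbol\theta_0,\dots,\boldsymbol\theta_{T-1}$ has $\mathcal E=O(\eta^{2j/(2j+1)})$.*

Our main result shows that no adaptation improves this rate.

**Theorem 4.4 (Lower bound).** *Let $d\ge20$ and let $N\ge1/\eta$ be even.*

1. *For each $\varphi$ of order $k$, there is an instance satisfying Assumptions 4.1 and 4.2 with $p=\infty$ on which every $\varphi$-policy has $\mathcal E=\Omega(\eta^{2k/(2k+1)})$.*
2. *For each $p\in(1,\infty)$, there is an instance satisfying both assumptions on which every policy has $\mathcal E=\Omega(\eta^{2p/(2p+1)})$.*

*Both bounds hold for all output weights and all $T,B$ such that $B=N$ or $d\sigma^2\ge500B$. The instances do not depend on the policy, the weights, $T$, or $B$.*

The condition on $B$ says that privacy noise dominates sampling noise. Under it, the optimal worst-case excess loss of $\varphi$-policies is $\Theta(\eta^{2j/(2j+1)})$. Table 1 lists the exponents.

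Table 1: Optimal exponent of $\eta$. Larger is better.

| Clipping function | Order | $p=2$ | $p=4$ | $p=\infty$ |
|---|---|---|---|---|
| Auto-S, $x/(1+x)$ | 1 | 2/3 | 2/3 | 2/3 |
| Sigmoid, $\tanh(x/2)$ | 2 | 4/5 | 4/5 | 4/5 |
| Corrected sigmoid (Section 5.1) | 4 | 4/5 | 8/9 | 8/9 |
| Vanilla, $\min\{x,1\}$ | $\infty$ | 4/5 | 8/9 | 1 |

**Remark 4.5.** The exponent has a heuristic explanation. Put $\tau=\lambda\alpha T$. The optimization error is $1/\tau$, and the loss of magnitude costs $\eta/\alpha$. Privacy noise keeps the gradient in curved directions at size $\eta\sqrt\tau/\alpha$. A direction error of relative size $\alpha^j$ can turn this gradient into an uphill drift $\alpha^{j-1}\eta\sqrt\tau$ along a flat direction. The three terms balance at $\alpha^{2j+1}=\eta$.

**Corollary 4.6.** *Let $p\ge2$. DP-SGD-AdaSig, with $\alpha_0\asymp\eta^{1/5}$, slope learning rate $\lambda_\alpha\propto1/T$, and the remaining settings of Theorem 4.3, has $\mathcal E=O(\eta^{4/5})$. Under the conditions of Theorem 4.4, no sigmoid policy has a better worst-case rate. Sigmoid policies whose slopes stay above a positive constant, as in [1, Corollary 7.7], have worst-case excess loss $\Omega(\eta^{2/3})$.*

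## 5 Improving on Slope Adaptation

### 5.1 Using the Slope Derivative in the Model Update

AdaSig releases the clipped sum as $\hat s_t$, with noise variance $\sigma_s^2$ per coordinate. It releases the slope derivative of that sum as $\hat r_t$, with variance $(0.448\sigma_r/\alpha_t)^2$. It uses $\hat r_t$ only to update $\alpha_t$. Consider instead the update

$$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\frac\lambda B\Big(\hat s_t-\frac{\alpha}{3}\hat r_t\Big). \tag{3}$$

**Corollary 5.1.** *Let $p\ge4$ and fix the ratio $\sigma_r/\sigma_s$. Update (3) has the privacy guarantee of AdaSig. With $\alpha\asymp\eta^{1/9}$ and suitable $\lambda$ and $T$, its averaged iterate has $\mathcal E=O(\eta^{8/9})$.*

### 5.2 Adapting the Center

Take $B=N$, $T=\lceil1/\eta\rceil$, $J=\lceil\frac12\log_2(1/\eta)\rceil$, and the fixed sigmoid $\psi(x)=\tanh(x/10)$. In iteration $t$, start from $\mathbf c_0=0$ and compute

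$$\mathbf c_l=\mathbf c_{l-1}+\frac{10}{N}\Big(\sum_{i=1}^N\mathrm{clip}_\psi\big(\nabla\ell_i(\boldsymbol\theta_t)-\mathbf c_{l-1}\big)+\mathbf n_{t,l}\Big),\qquad 1\le l\le J, \tag{4}$$

with independent $\mathbf n_{t,l}\sim\mathcal N(0,2^{J-l+1}\sigma^2\mathbf I)$. Then set $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\mathbf c_J/8$.

**Theorem 5.2.** *This method has the privacy guarantee of (1). Suppose that Assumption 4.1 holds and that, at every $\boldsymbol\theta$, the noise is symmetric with $\Pr\{\|\Delta\|\le4\}\ge3/4$. Then the averaged iterate has $\mathcal E=O(\eta)$.*

By Markov's inequality, Assumption 4.2 implies this noise condition.

## 6 Conclusion and Limitations

The worst-case cost of the direction–magnitude trade-off is set by the noise tails and by the shape of the clipping function near zero. A suitable constant slope attains the optimal rate. Under bounded variance, the sigmoid is optimal among concave clipping functions and is polynomially better than Auto-S.

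The lower bound concerns iteration (1). It does not cover momentum, non-concave clipping, steps outside the stable range, or dominant sampling noise. The hard instance has a smooth convex objective, but its sample losses have kinks and are not all convex. We do not determine the rates when every sample loss is smooth.

## References

[1] F. Moradi Kalarde, A. Bereyhi, B. Liang, M. Dong. Adaptive sigmoid clipping for balancing the direction–magnitude mismatch trade-off in differentially private learning. NeurIPS, 2025.

[2] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[3] Z. Bu, Y.-X. Wang, S. Zha, G. Karypis. Automatic clipping: Differentially private deep learning made easier and stronger. NeurIPS, 2023.

[4] G. Andrew, O. Thakkar, H. B. McMahan, S. Ramaswamy. Differentially private learning with adaptive clipping. NeurIPS, 2021.

[5] X. Chen, Z. S. Wu, M. Hong. Understanding gradient clipping in private SGD: A geometric perspective. NeurIPS, 2020.

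[6] D. Jakovetić et al. Nonlinear gradient mappings and stochastic optimization: A general framework with applications to heavy-tail noise. SIAM J. Optim., 2023.

[7] A. Armacki, D. Bajović, D. Jakovetić, S. Kar. Sharp high-probability rates for nonlinear SGD under heavy-tailed noise via symmetrization. arXiv:2507.09093.

[8] N. Puchkin, E. Gorbunov, N. Kutuzov, A. Gasnikov. Breaking the heavy-tailed noise barrier in stochastic optimization problems. AISTATS, 2024.

[9] H. Asi, D. Liu, K. Tian. Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. NeurIPS, 2024.

[10] A. Koloskova, H. Hendrikx, S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. ICML, 2023.

[11] P. Vernimmen, F. Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145.

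[12] S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. ICML, 2021.

[13] S. Biswas, Y. Dong, G. Kamath, J. Ullman. CoinPress: Practical private mean and covariance estimation. NeurIPS, 2020.

[14] G. Kamath et al. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.

[15] J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.

[16] P. Reimann. Brownian motors: Noisy transport far from equilibrium. Physics Reports, 2002.

# APPENDIX

Appendix A collects facts about clipping functions. Appendix B proves the upper bounds. Appendix C constructs the hard instance and proves Theorem 4.4 and Corollary 4.6. We write $\mathbb E_t$ for expectation given the past and the policy's choices in iteration $t$.

## A Details on the Clipping Functions

For a clipping function $\psi$, define

$$w_\psi(x)\triangleq\frac{\psi(x)}x,\qquad b_\psi(x)\triangleq\psi(x)-x\psi'(x)=\int_0^x\big(\psi'(s)-\psi'(x)\big)\,ds.$$

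By concavity, $b_\psi$ is non-negative and non-decreasing. For $0<x\le x'$, we have

$$w_\psi(x)-w_\psi(x')=\int_x^{x'}\frac{b_\psi(s)}{s^2}\,ds. \tag{5}$$

If $\varphi$ has finite order $k$, then $b_\varphi(x)/x^{k+1}$ has a positive limit at zero. Monotonicity then gives

$$b_\varphi(x)\ge c\min\{1,x\}^{k+1},\qquad x\ge0. \tag{6}$$

The orders of Auto-S, the sigmoid, and vanilla clipping follow by differentiation. For $\varphi(x)=\tanh(x/2)$, the *corrected sigmoid* is $\chi(x)\triangleq\varphi(x)-x\varphi'(x)/3$. With $u=x/2$,

$$\chi'(x)=\tfrac13\operatorname{sech}^2u\,(1+u\tanh u)=\tfrac13-\tfrac29u^4+O(u^6),$$

$$\chi''(x)=\tfrac16\operatorname{sech}^2u\,\big(u\operatorname{sech}^2u-\tanh u-2u\tanh^2u\big)\le0,$$

where the inequality uses $u\operatorname{sech}^2u\le\tanh u$. Since $\chi(0)=0$ and $\chi\le1$, it is a clipping function of order 4.

## B Analysis of the Upper Bounds

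### B.1 Preliminaries

**Lemma B.1.** *Let $\psi(x)=\varphi(\alpha x)$ and $a=\alpha\varphi'(0)$, and let $\Delta$ be symmetric. The map*

$$\Gamma(\mathbf e)\triangleq\mathbf e-a^{-1}\mathbb E\,\mathrm{clip}_\psi(\mathbf e+\Delta)$$

*is odd and 1-Lipschitz. On the ball $\|\mathbf e\|\le2$, its Lipschitz constant is at most*

$$1-\mathbb E\varphi'\big(\alpha(2+\|\Delta\|)\big)/\varphi'(0). \tag{7}$$

*Proof.* Oddness follows from symmetry. The map $\mathbf v\mapsto\mathbf v-\mathrm{clip}_\psi(\mathbf v)/a$ is radial, with the convex non-decreasing profile $\rho(x)=x-\psi(x)/a$. For unit vectors $\mathbf u,\mathbf u'$,

$$\|\rho(x)\mathbf u-\rho(x')\mathbf u'\|^2=(\rho(x)-\rho(x'))^2+\rho(x)\rho(x')\|\mathbf u-\mathbf u'\|^2.$$

If $x,x'\le R$, the right side is at most $\rho'(R)^2\|x\mathbf u-x'\mathbf u'\|^2$. Also $\rho'\le1$ everywhere. Since $\mathbb E\Delta=0$, the value $\Gamma(\mathbf e)$ is the expectation of this radial map at $\mathbf e+\Delta$. Both Lipschitz bounds follow, the second with $R=2+\|\Delta\|$. ∎

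**Lemma B.2.** *Under Assumption 4.1, let $\mathbf g_t=\nabla L(\boldsymbol\theta_t)$ and $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\mu_t\hat{\mathbf g}_t$, where $\mu_t\in[\underline\mu,\bar\mu]\subset(0,1/8]$ is chosen before $\hat{\mathbf g}_t$ is drawn. Suppose that, for some $\vartheta\le1/4$,*

$$\|\mathbb E_t\hat{\mathbf g}_t-\mathbf g_t\|\le\vartheta\|\mathbf g_t\|,\qquad \mu_t^2\,\mathbb E_t\|\hat{\mathbf g}_t\|^2\le2\mu_t^2\|\mathbf g_t\|^2+V.$$

*Then the average of $\boldsymbol\theta_0,\dots,\boldsymbol\theta_{T-1}$ has $\mathcal E\le e^{\bar\mu\vartheta^2T}(1+VT)/(\underline\mu T)$.*

*Proof.* Put $R_t=\|\boldsymbol\theta_t-\boldsymbol\theta^*\|$, $f_t=L(\boldsymbol\theta_t)-\min L$, and $W_t=R_t^2+2f_t$. Then $W_0\le2$, and

$$\begin{aligned}
\mathbb E_tW_{t+1}&\overset{(a)}\le W_t-2\mu_tf_t+2\mu_t\vartheta\|\mathbf g_t\|R_t-\big(2\mu_t(1-\vartheta)-4\mu_t^2\big)\|\mathbf g_t\|^2+2V\\
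&\overset{(b)}\le(1+\bar\mu\vartheta^2)W_t-2\underline\mu f_t+2V,
\end{aligned}$$

where (a) uses convexity, smoothness, and the hypotheses, and (b) uses $2\vartheta\|\mathbf g_t\|R_t\le\|\mathbf g_t\|^2+\vartheta^2R_t^2$ and $2(1-\vartheta)-4\mu_t\ge1$. Take expectations, divide by $(1+\bar\mu\vartheta^2)^{t+1}$, and sum over $t$. This bounds $\frac1T\sum_t\mathbb Ef_t$ by the stated quantity, and Jensen's inequality gives the result. ∎

### B.2 Proof of Theorem 4.3

*Proof.* Write (1) in the form of Lemma B.2, with $\mu_t=\lambda_t\alpha_t\varphi'(0)$. Then $\mathbf g_t-\mathbb E_t\hat{\mathbf g}_t=\Gamma(\mathbf g_t)$.

For finite $j\le k$, we have $1-\varphi'(x)/\varphi'(0)\le Cx^j$ for all $x\ge0$. Since $j\le p$, the quantity (7) is at most $C(3\alpha_t)^j$. We may therefore take $\vartheta=O(\eta^{j/(2j+1)})$. For $j=\infty$, we may take $\vartheta=0$.

Since $\mathbb E|\mathcal B_t|^2\le2B^2$, the expected squared step is at most $\lambda_t^2(2+T\eta^2)\le3/T$, so we take $V=3/T$. Both $\underline\mu T$ and $\bar\mu T$ have order $\eta^{-2j/(2j+1)}$. Hence $\bar\mu\vartheta^2T=O(1)$, and Lemma B.2 gives the claim. ∎

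### B.3 Proof of Corollary 5.1

*Proof.* Update (3) post-processes the two releases of AdaSig, so the privacy analysis is unchanged. Because $\alpha\,\partial_\alpha\varphi(\alpha x)=\alpha x\varphi'(\alpha x)$, it is iteration (1) with $\psi_t(x)=\chi(\alpha x)$ and noise variance $\sigma_s^2+(0.448\sigma_r/3)^2$. This changes $\eta$ by a constant factor. Apply Theorem 4.3 with $j=4$. ∎

### B.4 Proof of Theorem 5.2

*Proof.* Each sum in (4) has sensitivity one, and the reciprocals of the $J$ noise variances add up to at most $\sigma^{-2}$. By Gaussian composition [15], their adaptive composition is at least as private as one Gaussian release with multiplier $\sigma$.

Fix $\boldsymbol\theta_t$, and put $\mathbf e_l=\mathbf g_t-\mathbf c_l$ and $\boldsymbol\xi_l=10\mathbf n_{t,l}/N$. Then

$$\mathbf e_l=\Gamma(\mathbf e_{l-1})-\boldsymbol\xi_l,\qquad \mathbf e_0=\mathbf g_t.$$

The quantity (7) is at most $1-\frac34\operatorname{sech}^2(0.6)\le\frac12$. Moreover, $\mathbb E\|\boldsymbol\xi_l\|^2=O(2^{J-l}\eta)$. For $Z\triangleq\sum_l\|\boldsymbol\xi_l\|$, Minkowski's inequality and Gaussian moments give $\mathbb EZ^4=O(4^J\eta^2)=O(\eta)$.

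Let $\tilde{\mathbf e}_l$ follow the same recursion with the same noise, starting from zero. Since $\Gamma$ is odd, $\tilde{\mathbf e}_J$ is symmetric and has mean zero. If $Z\le1$, both sequences stay in the ball of radius 2, so $\|\mathbf e_J-\tilde{\mathbf e}_J\|\le2^{-J}\|\mathbf g_t\|$. In all cases, this distance is at most $\|\mathbf g_t\|$. Therefore

$$\|\mathbb E\mathbf e_J\|\le(2^{-J}+\mathbb EZ^4)\|\mathbf g_t\|=O(\sqrt\eta)\,\|\mathbf g_t\|.$$

If $Z\le1$, we also have $\|\mathbf e_J\|\le2^{-J}+\sum_l2^{l-J}\|\boldsymbol\xi_l\|$. If $Z>1$, then $\|\mathbf e_J\|^2\le(1+Z)^2\le4Z^4$. These bounds give $\mathbb E\|\mathbf e_J\|^2=O(\eta)$. Lemma B.2 now applies with $\mu_t=1/8$, $\vartheta=O(\sqrt\eta)$, and $V=O(\eta)$, and yields $\mathcal E=O(\eta)$. ∎

## C Analysis of the Lower Bound

### C.1 The Hard Instance

Split $\boldsymbol\theta=(x,\mathbf y,\mathbf z)$, where $x$ is a scalar and $\mathbf y,\mathbf z$ each have at least $(d-2)/2$ coordinates. Let

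$$H_\gamma(\mathbf v)\triangleq\max_{\|\mathbf u\|\le\gamma}\big(\mathbf u^\top\mathbf v-\tfrac12\|\mathbf u\|^2\big)$$

be the Huber function, whose gradient is the projection onto the ball of radius $\gamma$. For $0<\gamma\le1/10$, define

$$L(\boldsymbol\theta)\triangleq H_\gamma(\max\{x,0\})+\frac{H_1(\mathbf y)}{300}+H_\gamma(\mathbf z),\qquad h(\boldsymbol\theta)\triangleq\frac{x+\|\mathbf y\|}{\sqrt2}. \tag{8}$$

Start from $x_0=\|\mathbf y_0\|=1/2$ and $\mathbf z_0=0$. Assumption 4.1 holds, with $\min L=0$ and $\|\nabla L\|\le1/4$.

Given numbers $X_1,\dots,X_{N/2}\ge1/2$, take the $N$ sample losses to be $L\pm X_ih$. The vector $\mathbf u\triangleq\nabla h=(1,\mathbf y/\|\mathbf y\|,0)/\sqrt2$ has unit norm. At $\mathbf y=0$, which is almost surely never visited, replace $\mathbf y/\|\mathbf y\|$ by a fixed unit vector. If $X$ is uniform over the $X_i$, then Assumption 4.2 holds whenever $\mathbb EX^p\le1$.

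We measure the magnitude and the direction distortion of a clipping function by

$$m(\psi)\triangleq\psi(1),\qquad \Theta(\psi)\triangleq\mathbb E\big[b_\psi(X/2)/X\big].$$

The distortion pushes $x$ uphill unless $\mathbf y$ is small. A policy could try to shrink $\mathbf y$ first and then make progress in $x$. We rule this out with a potential that is logarithmic near $\mathbf y=0$ and bounded above:

$$F(s)\triangleq\log\frac s{1+s},\qquad s=\|\mathbf y\|^2.$$

### C.2 Preliminaries

**Lemma C.1.** *Let $\mathbf g=\nabla L(\boldsymbol\theta)$. For every clipping function $\psi$, the mean clipped gradient is $A\mathbf g-D\mathbf u$, where*

$$0\le A\le4m(\psi),\qquad \frac D{\sqrt2}\ge\frac{\Theta(\psi)\min\{1,\|\mathbf y\|\}}{2100}.$$

*Proof.* The $x$-component of $\mathbf g$ is non-negative, so $\mathbf g^\top\mathbf u\ge\min\{1,\|\mathbf y\|\}/(300\sqrt2)$. Fix a pair of samples, and put $r_\pm=\|\mathbf g\pm X\mathbf u\|\in[X/2,3X/2]$. The mean of its two clipped gradients is

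$$\frac{w_\psi(r_+)+w_\psi(r_-)}2\,\mathbf g-\frac X2\big(w_\psi(r_-)-w_\psi(r_+)\big)\mathbf u.$$

The first coefficient is at most $w_\psi(1/4)\le4\psi(1)$. For the second,

$$\frac X2\big(w_\psi(r_-)-w_\psi(r_+)\big)\overset{(a)}\ge\frac X2(r_+-r_-)\frac{4b_\psi(X/2)}{9X^2}\overset{(b)}\ge\frac8{27}\,\frac{b_\psi(X/2)}X\,\mathbf g^\top\mathbf u,$$

where (a) uses (5) and the monotonicity of $b_\psi$, and (b) uses $r_+^2-r_-^2=4X\mathbf g^\top\mathbf u$ and $r_++r_-\le3X$. Averaging over the pairs proves the lemma. ∎

**Lemma C.2.** *Let $f=F$ or $f(s)=\sqrt s$. If $n>4$ and $\boldsymbol\xi\sim\mathcal N(0,\tau\mathbf I_n)$, then*

$$\mathbb Ef(\|\mathbf y+\boldsymbol\xi\|^2)\ge f\big(\|\mathbf y\|^2+(n-4)\tau\big).$$

*Proof.* Both functions are increasing and satisfy $-2f'(s)/s\le f''(s)\le0$. For a standard Brownian motion $\mathbf W$ and $\iota>0$, put

$$G(t)\triangleq\mathbb Ef\big(\|\mathbf y+\mathbf W_t\|^2+(n-4)(\tau-t)+\iota\big).$$

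The heat equation gives $G'(t)=\mathbb E\big[4f'+2\|\mathbf y+\mathbf W_t\|^2f''\big]\ge0$. Thus $G(\tau)\ge G(0)$. Let $\iota\downarrow0$ and use monotone convergence. ∎

**Lemma C.3.** *Let $r,v>0$, and let $\zeta$ be a centered real random variable with $\mathbb E\zeta^6\le(v/30)^3$. Then*

$$\mathbb EF\big((r+\zeta)^2+v\big)\ge\tfrac12F(r^2)+\tfrac12F(r^2+v).$$

*Proof.* The function $U(r)=F(r^2+v)$ satisfies $U''(r)\ge-6F'(r^2+v)$ on $\mathbb R$. Put $\kappa=2(1+\zeta^2/v)$. For $|s|\le|\zeta|$, we have $r^2+v\le\kappa((r+s)^2+v)$. Since $F'(s)=1/(s(1+s))$, this implies $F'((r+s)^2+v)\le\kappa^2F'(r^2+v)$. Hence

$$\begin{aligned}
U(r)-\mathbb EU(r+\zeta)&\overset{(a)}\le12F'(r^2+v)\,\mathbb E\big[\zeta^2(1+\zeta^2/v)^2\big]\\
&\overset{(b)}\le\tfrac v2F'(r^2+v)\overset{(c)}\le\tfrac12\big(F(r^2+v)-F(r^2)\big),
\end{aligned}$$

where (a) is Taylor's theorem, (b) uses the moment bound and $\frac{12}{30}(\frac{31}{30})^2<\frac12$, and (c) uses the concavity of $F$. ∎

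From now on, fix a policy and assume the conditions on $d$ and $B$ in Theorem 4.4. Write

$$m_t\triangleq m(\psi_t),\qquad \mu_t\triangleq\lambda_tm_t\le1,\qquad v_t\triangleq\lambda_t^2T\eta^2/4,\qquad F_t\triangleq F(\|\mathbf y_t\|^2).$$

The Gaussian part of a step has variance $\tau=4v_t/d$ per coordinate. Since $d\ge20$, both vector blocks satisfy $(n-4)\tau\ge v_t$.

**Lemma C.4.** *In every iteration,*

$$300\,(\mathbb E_tF_{t+1}-F_t)\ge-16\mu_t+25\min\Big\{1,\frac{v_t}{\|\mathbf y_t\|^2}\Big\}\mathbf 1\{\|\mathbf y_t\|\le1\}.$$

*Proof.* The $\mathbf y$-component of every clipped gradient is parallel to $\mathbf y_t$. Before the Gaussian noise is added, the new $\mathbf y$-block is therefore $(r+\zeta)\mathbf y_t/\|\mathbf y_t\|$, where $r$ is determined by the past and $\zeta$ is the centered sampling error. By Lemma C.1,

$$r\ge\rho\|\mathbf y_t\|,\qquad \rho\triangleq1-4\mu_t/300.$$

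If $B=N$, then $\zeta=0$. Otherwise, $B\zeta/\lambda_t$ is a sum of independent centered variables, each bounded by one, with total variance at most $B$. Expanding the sixth power bounds its sixth moment by $15B^3+25B^2+B\le41B^3$. By (2), the condition $d\sigma^2\ge500B$ reads $\lambda_t^2/B\le v_t/125$. Thus $\mathbb E_t\zeta^6\le41(v_t/125)^3\le(v_t/30)^3$.

With $s=\|\mathbf y_t\|^2$, we obtain

$$\mathbb E_tF_{t+1}\overset{(a)}\ge\tfrac12F(r^2)+\tfrac12F(r^2+v_t)\overset{(b)}\ge F_t+2\log\rho+\tfrac12\big(F(s+v_t)-F(s)\big),$$

where (a) applies Lemma C.2 and then Lemma C.3, and (b) uses monotonicity and $F(\rho^2s')\ge F(s')+2\log\rho$ for $s'>0$. We have $2\log\rho\ge-16\mu_t/300$. The last term is non-negative, and for $s\le1$ it is at least $\frac12\min\{s,v_t\}F'(2s)\ge\frac1{12}\min\{1,v_t/s\}$. ∎

The next theorem turns a relation between magnitude and distortion into a lower bound for all policies.

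**Theorem C.5.** *Let $\omega>0$ and $m_*\in(0,1]$. Suppose that every clipping function used by the policy satisfies*

$$m(\psi)>m_*\quad\Longrightarrow\quad\Theta(\psi)\ge\omega\,m(\psi)^2. \tag{9}$$

*For a sufficiently small absolute constant $c_0$, set*

$$\gamma=c_0\min\big\{1,\ \eta/m_*,\ \omega m_*,\ (\omega\eta)^{2/3}\big\}. \tag{10}$$

*Then $\mathcal E\ge\gamma/8$ on the instance (8).*

*Proof.* Define $P_t\triangleq x_t+300\gamma F_t$. We first show that

$$\mathbb E_tP_{t+1}-P_t-4\gamma\mu_t\ge-\frac{\lambda_t\eta}2-\frac1{8T}. \tag{11}$$

The $x$-component of $\nabla L$ is at most $\gamma$. By Lemmas C.1 and C.4, the left side of (11) is therefore at least

$$-24\gamma\mu_t+\frac{\lambda_t\Theta(\psi_t)\min\{1,\|\mathbf y_t\|\}}{2100}+25\gamma\min\Big\{1,\frac{v_t}{\|\mathbf y_t\|^2}\Big\}\mathbf 1\{\|\mathbf y_t\|\le1\}. \tag{12}$$

Put $K\triangleq24\cdot2100$ and consider three cases.

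*Case 1: $m_t\le m_*$.* By (10), $24\gamma\mu_t\le24\gamma m_*\lambda_t\le\lambda_t\eta/2$.

*Case 2: $m_t>m_*$ and $\omega m_t\min\{1,\|\mathbf y_t\|\}\ge K\gamma$.* By (9), the second term of (12) is at least $24\gamma\mu_t$.

*Case 3: $m_t>m_*$ and $\omega m_t\min\{1,\|\mathbf y_t\|\}<K\gamma$.* Since $K\gamma\le\omega m_*$ by (10), we have $\|\mathbf y_t\|<K\gamma/(\omega m_t)<1$. If $v_t\ge\|\mathbf y_t\|^2$, the third term of (12) is $25\gamma\ge24\gamma\mu_t$. Otherwise it is at least $25\gamma Q\mu_t^2$, where $Q\triangleq T\big(\omega\eta/(2K\gamma)\big)^2$. Then

$$25\gamma Q\mu_t^2-24\gamma\mu_t\overset{(a)}\ge-\frac{6\gamma}Q=-\frac{24K^2\gamma^3}{T\omega^2\eta^2}\overset{(b)}\ge-\frac1{8T},$$

where (a) minimizes over $\mu_t$ and (b) uses (10). This proves (11).

Next, put $\Pi_t\triangleq\sum_{s>t}\pi_s\in[0,1]$, so that $\hat{\boldsymbol\theta}=\boldsymbol\theta_0+\sum_t\Pi_t(\boldsymbol\theta_{t+1}-\boldsymbol\theta_t)$. Define

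$$\Lambda\triangleq\eta\sum_t\Pi_t\,\mathbb E\lambda_t,\qquad \Xi\triangleq4\gamma\sum_t\Pi_t\,\mathbb E\mu_t.$$

Because $F\le0$ and $F_0=-\log5$,

$$\sum_t\Pi_t\,\mathbb E(F_{t+1}-F_t)=\sum_t\pi_t\,\mathbb EF_t-F_0\le\log5.$$

These expectations are finite by Lemma C.4. Multiplying (11) by $\Pi_t$, taking expectations, and summing gives

$$\mathbb E\hat x\ge\frac12-\frac18-300\gamma\log5+\Xi-\frac\Lambda2\ge\frac14+\Xi-\frac\Lambda2. \tag{13}$$

It remains to examine the $\mathbf z$-block. By Lemma C.1, its conditional drift has norm at most $4\gamma\mu_t$. Hence $\mathbb E\|\hat{\mathbf z}\|\ge\mathbb E\|\mathbf M_T\|-\Xi$, where

$$\mathbf M_t\triangleq\sum_{s<t}\Pi_s(\mathbf z_{s+1}-\mathbb E_s\mathbf z_{s+1}).$$

This martingale satisfies

$$\mathbb E\|\mathbf M_{t+1}\|\overset{(a)}\ge\mathbb E\sqrt{\|\mathbf M_t\|^2+\Pi_t^2v_t}\overset{(b)}\ge\sqrt{(\mathbb E\|\mathbf M_t\|)^2+\Pi_t^2(\mathbb E\sqrt{v_t})^2},$$

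where (a) removes the centered sampling error by Jensen's inequality and applies Lemma C.2 with $f(s)=\sqrt s$, and (b) uses the convexity of the norm in $\mathbb R^2$. Iterating and applying the Cauchy–Schwarz inequality yields

$$(\mathbb E\|\mathbf M_T\|)^2\ge\frac{T\eta^2}4\sum_t(\Pi_t\,\mathbb E\lambda_t)^2\ge\frac{\Lambda^2}4.$$

Thus $\mathbb E\|\hat{\mathbf z}\|\ge\Lambda/2-\Xi$. Adding this to (13) gives $\mathbb E\hat x+\mathbb E\|\hat{\mathbf z}\|\ge1/4$. Finally, $L(\boldsymbol\theta)\ge\gamma(x+\|\mathbf z\|)-\gamma^2$, so $\mathcal E\ge\gamma/4-\gamma^2\ge\gamma/8$. ∎

### C.3 Proof of Theorem 4.4

*Proof.* For finite $j\ge1$, consider

$$m_*=\eta^{1/(2j+1)},\qquad \omega=c\,m_*^{\,j-1}. \tag{14}$$

Then $\eta/m_*$ and $(\omega\eta)^{2/3}$ both have order $m_*^{2j}$, and $\omega m_*\ge c\,m_*^{2j}$. So (10) gives $\gamma\asymp\eta^{2j/(2j+1)}$. By Theorem C.5, it suffices to choose the $X_i$ so that (9) holds with the values (14).

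*Part 1.* Take $X_i=1/2$ for all $i$. For $\psi(x)=\varphi(\alpha x)$ and finite $k$, we have $m(\psi)\le\min\{1,\varphi'(0)\alpha\}$. By (6),

$$\Theta(\psi)=2b_\varphi(\alpha/4)\ge c\,m(\psi)^{k+1}.$$

Since $k\ge1$, this implies (9) with $j=k$. For $k=\infty$, take $m_*=\omega=1$. Then (9) is vacuous and $\gamma\asymp\eta$.

*Part 2.* Take $j=p$, and choose $J$ with $2/m_*\le2^J<4/m_*$. Fix a small constant $c'>0$. For each $1\le l\le J$, assign the value $2^{l+1}$ to $\lceil c'm_*^{p-1}2^{-l}N/2\rceil$ of the $X_i$. Assign $1/2$ to the rest.

Since $Nm_*^p\ge\eta^{-1/2}$, rounding at most doubles each count when $\eta$ is small. The large values thus occupy at most a fraction $2c'$ of the pairs. Because $p>1$,

$$\mathbb EX^p\le2^{-p}+2^{p+1}c'm_*^{p-1}\sum_{l=1}^J2^{l(p-1)}\le2^{-p}+C_pc'\le1$$

when $c'$ is small enough.

Now let $\psi$ be any clipping function with $m\triangleq\psi(1)>m_*$, and choose $l_0\le J$ with $2/m\le2^{l_0}<4/m$. Then

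$$\frac m2\overset{(a)}\le w_\psi(1)-w_\psi(2^{l_0})\overset{(b)}\le\sum_{l=1}^{l_0}\frac{b_\psi(2^l)}{2^l}\le\frac4m\sum_{l=1}^{J}\frac{b_\psi(2^l)}{4^l},$$

where (a) uses $\psi\le1$, and (b) applies (5) on each dyadic interval. Therefore

$$\Theta(\psi)\ge\frac{c'm_*^{p-1}}2\sum_{l=1}^J\frac{b_\psi(2^l)}{4^l}\ge\frac{c'}{16}\,m_*^{p-1}m^2.$$

This is (9) for all clipping functions simultaneously. ∎

### C.4 Proof of Corollary 4.6

*Proof.* AdaSig changes $\log\alpha_t$ by at most $\lambda_\alpha$ per iteration. If $\lambda_\alpha\propto1/T$, its slopes stay within a constant factor of $\alpha_0$, and Theorem 4.3 applies with $j=2$. Optimality follows from Part 1 of Theorem 4.4.

For the last claim, take $X_i=1/2$. If $\alpha_t\ge\alpha_{\min}$ for a constant $\alpha_{\min}>0$, then $\Theta(\psi_t)\ge2b_\varphi(\alpha_{\min}/4)\triangleq\omega>0$. Since $m(\psi_t)\le1$, condition (9) holds for every $m_*$. Theorem C.5 with $m_*=\eta^{1/3}$ gives $\mathcal E=\Omega(\eta^{2/3})$. ∎
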